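# How Many Periods Does an Honest Event Study Plot Need? Sharp Thresholds for Gaussian Limits and Confidence Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang and Liebl (2025) derive a Gaussian process limit and simultaneous confidence bands for event studies with $n$ units observed, without measurement error, at $T$ dates. Both results assume $\sqrt n/T\to0$. We determine how far this condition can be relaxed when the effect has a bounded second derivative and the maximal slope of the outcome path has a bounded second moment. If units are observed at independent uniform dates, the distribution of the full-path oracle estimator can be reproduced, uniformly over the model, if and only if $T/\log n\to\infty$. For $2\le T=o(\log^2 n)$ we find the minimax distance to the oracle, including its constant. For bands on a window adjoining the reference period, where the standard error vanishes linearly, the condition cannot be relaxed. Even with Gaussian errors of known covariance, no honest band at a conventional level attains the oracle width unless $\sqrt n/T\to0$, under any design that does not concentrate its dates at the reference period. For errors with square-integrable second derivatives, we also compute the limiting coverage of the spline band. If the effect is curved at the reference period, this coverage reaches zero at a finite value of $\sqrt n/T$.

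## 1 Introduction

Event study plots report Difference-in-Differences (DiD) estimates at finitely many dates, but they are read as curves. Fang and Liebl (2025), henceforth FL, give this reading a formal basis. They model outcomes as twice differentiable random functions and start from an oracle estimator that sees entire paths. In a panel with $T$ equidistant periods, they interpolate the estimates by a natural cubic spline. Under $\sqrt n/T\to0$, their Theorem 2.8 transfers the oracle's Gaussian process limit to the spline, and their Corollary 2.1 transfers its studentized bands.

The condition is demanding, since panels usually have many units and few periods. It also looks wasteful. Splines approximate $C^2$ functions to order $T^{-2}$, so $T\gg n^{1/4}$ is enough for the Gaussian limit on a common grid. However, two features of the model pull the threshold away from $n^{1/4}$, in opposite directions. Outcomes carry no measurement error, so two nearby observations of one unit reveal a slope. And estimates are normalized to zero at a reference period, so a studentized band must resolve a derivative there.

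We make three contributions. First, when each unit has its own independent uniform dates, the threshold for reproducing the oracle's distribution drops to $\log n$, and no further. For $2\le T=o(\log^2n)$, the minimax expected sup-norm distance to the oracle is
$$
(1+o(1))\,\frac{B\log n}{\pi\sqrt{8\,N\,T(T-1)}}.
$$
Here $B^2$ bounds the second moment of the maximal slope, and $N=n_0n_1/n$ for group sizes $n_0,n_1$.

Second, this gain does not extend to bands whose standard error vanishes linearly at the reference period. Under every evenly spread design, including independent uniform dates, honest bands of oracle width require $\sqrt n/T\to0$. For Gaussian errors on the equidistant grid, the condition is also sufficient.

Third, we compute the limiting coverage of FL's supremum-based band on such a window, for errors with square-integrable second derivatives. If $n^{1/4}\ll T\ll n^{1/2}$ and the effect is a parabola, the Gaussian limit holds while the coverage tends to zero.

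The literature on discretely sampled functional data finds polynomial thresholds. For twice differentiable means and noisy observations, Cai and Yuan (2011) locate the $L_2$ transition at $n^{1/4}$ under both common and independent designs. Berger, Hermann and Holzmann (2024) give sup-norm rates and a central limit theorem for common designs. Li and Hsing (2010), Zhang and Wang (2016) and Kassi and Patilea (2025) treat random dates. Closest to our results on bands is Tsyawo (2026), who validates interpolated sup-$t$ bands at the fourth-root grid rate under conditions on the bootstrap and the studentization. We show that this rate does not suffice next to a reference period.

Several of our tools come from earlier work. Telescoping over scales is the multilevel idea of Heinrich and Sindambiwe (1999), in whose problem the evaluation points can be chosen. The truncated averages follow Catoni (2012). Two-point bounds for honest intervals are standard (Low, 1997), and the boundary error of natural splines is classical (de Boor, 2001). Exact sup-norm constants go back to Korostelev (1993) and Donoho (1994). Ours arises differently, from the maximum of a log-correlated Gaussian field, for which we use Acosta (2014).

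Section 2 presents the model, the estimator and the logarithmic threshold. Section 3 treats simultaneous bands, and Section 4 concludes. Derivations and proofs are in the Appendix.

## 2 Theory and Methods

### 2.1 Model and Assumptions

We study one side of the plot, rescaled to $[0,1]$ with the reference period at $x=0$. FL's model is
$$
Y_i(x)=\beta(x)D_i+\lambda_i+\phi(x)+\varepsilon_i(x),\qquad i=1,\dots,n.
$$
Absorbing constants into the unrestricted fixed effects $\lambda_i$, we take $\beta(0)=\phi(0)=\varepsilon_i(0)=0$. We condition on the indicators $D_i\in\{0,1\}$. There are $n_1$ treated and $n_0$ control units, and $n_1/n$ has a limit in $(0,1)$. The errors are independent, centered, and identically distributed within each group.

Put $N=n_0n_1/n$, $\dot D_i=D_i-n_1/n$ and $c_i=\dot D_i/N$. Then $\sum c_i=0$, $\sum c_iD_i=1$ and $\sum c_i^2=1/N$. The oracle estimator is
$$
\widehat\beta_n(x)=\sum_i c_i\{Y_i(x)-Y_i(0)\}=\beta(x)+\sum_ic_i\varepsilon_i(x).
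$$
We write $\|\cdot\|$ for the supremum norm and $f[u,v]=(f(v)-f(u))/(v-u)$. Estimators take values in $C[0,1]$. Constants $c,C>0$ do not depend on $n$ or on $T=T_n\ge2$.

**(1) Dates.** Observation dates are independent of the outcomes.

- (1.a) *Grid:* every unit is observed at $j/T$, $j=0,\dots,T$.
- (1.b) *Random dates:* unit $i$ is observed at $U_{i1},\dots,U_{iT}$, and all $U_{ia}$ are independent and uniform on $[0,1]$.
- (1.c) *Evenly spread dates:* the units' finite sets of dates have any joint law such that $P(\text{unit } i\text{ has a date in }(0,x))\le Tx$ for all $i$ and $x$.

**(2) Moments.**

- (2.a) $E\|Y_i'\|^2\le B^2$.
- (2.b) $E\|\varepsilon_i''\|_2^2<\infty$.

**(3) Smoothness.** $\beta,\phi,\varepsilon_i\in C^2[0,1]$ and $\|\beta''\|\le K$.

Both (1.a) and (1.b) imply (1.c). For fixed $B,K>0$, let $\mathcal P$ be the class of models satisfying (2.a) and (3). These are FL's slope and smoothness conditions with explicit bounds. Assumption (2.b) is used only in Theorem 3.1. On $\mathcal P$ we have $EY_i'=\phi'+D_i\beta'$, and therefore
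$$
\|\beta'\|\le 2B,\qquad E\|\widehat\beta_n-\beta\|^2\le E\|(\widehat\beta_n-\beta)'\|_2^2\le B^2/N. \tag{1}
$$

### 2.2 An Estimator for Random Dates

Under (1.b), let $\check Y_i$ interpolate the observations of unit $i$ linearly, with constant continuation beyond the extreme dates. For a fixed function $f$, this operation gives $E\check f(t)=\int k_tf$ for a known probability density $k_t$. We remove the resulting smoothing bias using slopes within units.

Say that a kernel $w$ *links* a density $k$ to a density $k'$ if
$$
\iint w(u,v)f[u,v]\,du\,dv=\int(k'-k)f\qquad\text{for all }f\in C^1.
$$
One example is the *product link* $k(u)k'(v)(v-u)$. Another is the *logarithmic link*
$$
w(t+u,t+v)=\frac{\log(|u|/|v|)}{\pi^2(v-u)}\,\mathbf 1\{|v|<|u|,\ h<|u|<H\}. \tag{2}
$$
It links $\kappa_{t,H}$ to $\kappa_{t,h}$, where $\kappa_{t,h}=h^{-1}\kappa((\cdot-t)/h)$ for a fixed symmetric density $\kappa$ on $[-1,1]$; see Appendix A.1. Its form comes from the classical fact that the logarithm is, up to a constant, the Green function of the energy $\iint f[u,v]^2$.

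Let $M=\lceil(nT)^{1/4}\rceil$ and $h=1/M$, and suppose $h\le1/T$. We work on the mesh $\{0,h,\dots,1\}$. We describe mesh points $t\le1/2$; the others are treated by reflection. Put $H=\min(t,1/T)$ and $J_l=(2^{-l-1}/T,\,2^{-l}/T]$, and choose two intervals:

- If $t>1/T$, let $J=J'=(t-1/T,t]$.
- If $0<t\le1/T$, let $J=J_0$, and let $J'$ be the interval $J_l$ containing $t$.
- If $t=0$, let $J=J_0$ and $J'=J_l$ with $l=\lceil\log_2n\rceil$.

Identify each interval with its uniform density, and use the chain of links
$$
k_t\xrightarrow{\,w_{1,t}\,}J\xrightarrow{\,w_{2,t}\,}J'\xrightarrow{\,w_{3,t}\,}\kappa_{t,H}\xrightarrow{\,w_{4,t}\,}\kappa_{t,h}.
$$
Here $w_{1,t}$ and $w_{3,t}$ are product links, and $w_{4,t}$ is (2). The kernel $w_{2,t}$ is the sum of the product links $J_0\to J_1\to\dots\to J_l$, and is zero if $J=J'$. At $t=0$ the chain stops at $J'$, so $w_{3,0}=w_{4,0}=0$.

For a kernel $w$, define
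$$
W_i(w)=\frac1{T(T-1)}\sum_{a\ne b}w(U_{ia},U_{ib})\,Y_i[U_{ia},U_{ib}].
$$
Appendix A.2 gives bounds $EW_i(w_{j,t})^2\le V_j$. Let $M_j$ be the number of distinct kernels $w_{j,t}$. With $s_j=\{2N\log(2M_j)/V_j\}^{1/2}$ and $\psi(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2)$, set
$$
L_j(t)=\frac1{s_j}\sum_i\psi\big(s_jc_iW_i(w_{j,t})\big),\qquad
\widetilde\gamma(t)=\sum_ic_i\check Y_i(t)+\sum_{j=1}^4L_j(t).
$$
The estimator $\widetilde\beta_n^*$ interpolates the mesh values $\widetilde\gamma(t)-\widetilde\gamma(0)$ linearly. It uses $B$ but not $K$.

### 2.3 Asymptotic Theory

Write
$$
r_{n,T}=\frac{B\log n}{\pi\sqrt{8NT(T-1)}}.
$$

**Theorem 2.1 (Distance to the Oracle).** Under (1.b) with $T=o(\log^2n)$,
$$
\sup_{P\in\mathcal P}E_P\|\widetilde\beta_n^*-\widehat\beta_n\|\le(1+o(1))\,r_{n,T}.
$$

**Theorem 2.2 (Matching Lower Bound).** Assume (1.b) with $\log T=o(\log n)$. For every $\epsilon>0$ and every sequence of estimators $\widetilde\beta_n$, there are models $P_n\in\mathcal P$ with Gaussian errors such that
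$$
P_n\big(\|\widetilde\beta_n-\beta\|\ge(1-\epsilon)r_{n,T}\big)\to1,\qquad
E_{P_n}\|\widehat\beta_n-\beta\|=O(r_{n,T}/\log n).
$$
This remains true if the error law is known and all units are also observed at the reference period.

The two theorems determine the cost of discrete sampling.

**Corollary 2.1 (Exact Minimax Constant).** Under (1.b) with $T=o(\log^2n)$,
$$
\inf_{\widetilde\beta_n}\sup_{P\in\mathcal P}E_P\|\widetilde\beta_n-\widehat\beta_n\|=(1+o(1))\,r_{n,T}.
$$
If $T=o(\log n)$, the same holds with $\beta$ in place of $\widehat\beta_n$.

**Corollary 2.2 (Logarithmic Threshold).** Under (1.b), the following are equivalent.

1. $T/\log n\to\infty$.
2. Some estimator satisfies $\sup_{\mathcal P}\sqrt n\,E\|\widetilde\beta_n-\widehat\beta_n\|\to0$.
3. For some estimator, the bounded Lipschitz distance between the laws of $\sqrt n(\widetilde\beta_n-\beta)$ and $\sqrt n(\widehat\beta_n-\beta)$ on $C[0,1]$ tends to zero uniformly over $\mathcal P$.

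In any fixed model in $\mathcal P$, the oracle has a Gaussian limit, by the central limit theorem in the Sobolev space $H^1$. With random dates, the conclusion of FL's Theorem 2.8 is therefore available as soon as $T\gg\log n$.

## 3 Honest Simultaneous Inference

Throughout this section, $\rho_n=\sqrt N/T$, which is of order $\sqrt n/T$.

### 3.1 Coverage of the Spline Band

Under (1.a), let $S$ denote natural cubic spline interpolation at the knots $j/T$, $j=j_0,\dots,T$. The case $j_0=0$ is a window that contains the reference period. The case $j_0=1$ is a post-treatment window that starts one period later, with errors that pass smoothly through the treatment date. A jump of $\beta$ at that date changes nothing, because $S$ reproduces constants.

Let $\widehat\varepsilon_i$ be $\varepsilon_i$ minus its group average. FL's tensor-product covariance estimator has diagonal $\widehat\sigma_n^2(x)=N\sum_ic_i^2\{S\widehat\varepsilon_i(x)\}^2$ in our normalization. Their supremum-based band is
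$$
S\widehat\beta_n(x)\pm\widehat u_n\widehat\sigma_n(x)/\sqrt N,\qquad j_0/T<x\le1. \tag{3}
$$

Let $Z$ be the Gaussian limit of $\sqrt N(\widehat\beta_n-\beta)$, with standard deviation $\sigma(x)$. Let $\sigma_0=\lim_{x\downarrow0}\sigma(x)/x$, and let $\mathbb Z=Z/\sigma$, extended continuously to $x=0$. With $\mu=\sqrt3-2$, define
$$
\Psi(j+z)=\tfrac16\mu^j\,z(1-z)\{2-z+\mu(1+z)\},\qquad j=0,1,\dots,\quad 0\le z\le1.
$$
The constants $\Psi_\pm=\sup_{y>j_0}\{\pm\Psi(y-j_0)/y\}$ are positive. For $j_0=0$ we have $\Psi_+=\sqrt3/6$.

**Theorem 3.1 (Limiting Coverage).** Consider a fixed model satisfying (1.a), (2) and (3), with $\inf_{x>0}\sigma(x)/x>0$. Suppose $T\to\infty$, $\rho_n\to\rho<\infty$, and $\widehat u_n\to u>0$ in probability. Put $\theta=\rho|\beta''(0)|/\sigma_0$. Then the simultaneous coverage of (3) converges to
$$
\Pi(\theta)=P\big(\|\mathbb Z\|\le u,\ \ -u+\theta\Psi_-\le\mathbb Z(0)\le u-\theta\Psi_+\big).
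$$
We have $\Pi(\theta)<\Pi(0)$ for all $\theta>0$, and $\Pi(\theta)=0$ for $\theta\ge2u/(\Psi_++\Psi_-)$. If instead $\rho_n\to\infty$ and $\beta''(0)\ne0$, the coverage tends to zero.

FL's parametric bootstrap satisfies the condition on $\widehat u_n$, with $u$ the $(1-\alpha/2)$-quantile of $\sup\mathbb Z$; see Appendix B.3. Then $\Pi(0)\ge1-\alpha$, so their band is valid in this setting when $\rho_n\to0$. This does not follow from the Gaussian limit by continuous mapping alone, since studentization divides by a function that vanishes.

### 3.2 A Lower Bound for All Estimators and Evenly Spread Designs

One might hope to remove this failure by a better interpolation rule, or by random dates. Neither is enough.

Fix $\alpha\in(0,1/4)$ and a profile $\sigma\in C^2[0,1]$ with $\sigma(0)=0$, $\inf_{x>0}\sigma(x)/x>0$ and $\|\sigma'\|<B$. Let $\mathcal G_\sigma$ consist of the models in $\mathcal P$ whose errors are Gaussian with variance function $\sigma^2$. For $P\in\mathcal G_\sigma$, let $u_P$ be the $(1-\alpha/2)$-quantile of $\sup_{x>0}\sqrt N(\widehat\beta_n-\beta)/\sigma$. The oracle band $\widehat\beta_n\pm u_P\sigma/\sqrt N$ has coverage at least $1-\alpha$.

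Call a sequence of inflation factors $q_n$ *attainable* if some estimator, which may use knowledge of the error law, satisfies
$$
\liminf_{n\to\infty}\ \inf_{P\in\mathcal G_\sigma}P\Big(|\widetilde\beta_n(x)-\beta(x)|\le q_n\frac{u_P\sigma(x)}{\sqrt N}\ \text{ for all }x\in(0,1]\Big)\ge1-\alpha .
$$

**Theorem 3.2 (Necessity of $\sqrt n/T\to0$).** There are constants $c,C>0$, depending only on $\alpha,\sigma,B,K$, such that:

(a) Under any design satisfying (1.c), every attainable sequence obeys
$$
q_n\ge1+c\min(\rho_n,\rho_n^{1/3})-o(1).
$$

(b) Under (1.a), $q_n=1+C\rho_n$ is attainable, and every attainable sequence obeys $q_n\ge1+c\rho_n-o(1)$. This lower bound holds even if coverage is required only on $[1/T,1]$.

Thus some evenly spread design allows $q_n\to1$ exactly when $\sqrt n/T\to0$. With random dates and $\log n\ll T\ll\sqrt n$, the oracle estimator can be reproduced up to $o_P(n^{-1/2})$, yet every attainable inflation factor diverges.

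**Remark 1.** A restriction such as (1.c) is needed. On the graded grid $x_j=(j/T)^2$,
$$
(x-x_j)(x_{j+1}-x)\le x(\sqrt{x_{j+1}}-\sqrt{x_j})^2=x/T^2 .
$$
The first step of Appendix B.4 then shows that $q_n=1+C\sqrt N/T^2$ is attainable. A researcher who can cluster dates at the reference period needs only $T\gg n^{1/4}$.

## 4 Discussion

FL use one condition for two conclusions with very different sampling requirements. For the Gaussian limit, random dates reduce the requirement from $\sqrt n$ to $\log n$. For studentized bands next to the reference period, $\sqrt n$ is the right order.

The results have limits. Section 2 relies on exact measurements and uniformly distributed dates. Theorems 2.2 and 3.2(a) are minimax statements. Their least favorable errors change with $n$ and have large second derivatives, which FL's moment conditions permit. Theorems 3.1 and 3.2(b) need no such errors. Section 3 does not apply if the errors jump at treatment and thereby keep the post-treatment standard error away from zero. We have not shown that the exponent $1/3$ in Theorem 3.2(a) is attained, and we do not assess FL's equivalence tests.

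# Appendix

## A Derivations

### A.1 The Logarithmic Link (2)

Take $t=0$. For $|z|,|y|<1$, put
$$
a(z)=\frac{\log(1/|z|)}{\pi^2(1-z)^2},\qquad \kappa(y)=\frac1{|y|}\int_{-|y|}^{|y|}a(z)\,dz .
$$
Expanding $(1-z)^{-2}$ in a power series gives
$$
\int_{-1}^1\frac{\log^2|z|}{(1-z)^2}\,dz=\sum_{j\text{ odd}}\frac4{j^2}=\frac{\pi^2}2. \tag{A.1}
$$
Hence $\int\kappa=2\int a(z)\log(1/|z|)\,dz=1$. The density $\kappa$ has only logarithmic singularities, at $0$ and $\pm1$, so it is square integrable.

Substitute $v=zu$ and write $F(u)=f(u)+f(-u)$. Then
$$
\begin{aligned}
\iint w\,f[u,v]&=\int_{-1}^1a(z)\int_h^H\{F(|z|u)-F(u)\}\frac{du}u\,dz\\
&=\int_{-1}^1a(z)\int_{|z|}^1\{F(hy)-F(Hy)\}\frac{dy}y\,dz
=\int_{-1}^1\kappa(y)\{f(hy)-f(Hy)\}\,dy .
\end{aligned}
$$
This is the linking property. The same substitution and (A.1) give
$$
\|w\|_2^2=\pi^{-2}\log(H/h). \tag{A.2}
$$

### A.2 Second Moments

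Put $\bar w(u,v)=|w(u,v)|+|w(v,u)|$ and $m(u)=\int\bar w(u,v)\,dv$. Then
$$
|W_i(w)|\le\frac{\|Y_i'\|}{T(T-1)}\sum_{a<b}\bar w(U_{ia},U_{ib}).
$$
Expand the square according to whether two index pairs share two, one or no indices. This gives
$$
EW_i(w)^2\le B^2\Big(\frac{\|\bar w\|_2^2}{2T(T-1)}+\frac{\|m\|_2^2}T+\|m\|_1^2\Big). \tag{A.3}
$$

*First link.* A date $u$ receives interpolation weight at most one at $t$, and weight zero if another date lies between $u$ and $t$. So $k_t(u)\le T(1-|u-t|)^{T-1}\le Te^{-T|u-t|/2}$. It follows that $|w_{1,t}|\le CTe^{-T(|u-t|+|v-t|)/4}$. Hence $\|\bar w\|_2\le C$ and $m(u)\le Ce^{-T|u-t|/4}$.

*Second link.* The summands have disjoint supports $J_l\times J_{l+1}$ and are bounded by $C/|J_l|$. There are at most $\lceil\log_2n\rceil$ of them. Hence $\|\bar w\|_2^2\le C\log n$ and $m\le C\mathbf 1_{[0,1/T]}$.

*Third link.* We have $J'\subset[t-H,t+H]$ and $H/2\le|J'|\le H$. So $|w_{3,t}|\le4\,\mathbf 1_{J'}(u)\kappa_{t,H}(v)$ and $\|\bar w\|_2\le C$. By Cauchy–Schwarz, $\|m\|_2^2\le CH$ and $\|m\|_1\le CH$.

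*Fourth link.* By (A.2), $\|\bar w\|_2^2\le2\pi^{-2}\log M$. Direct integration gives $m(u)\le C\{1+\log^2(H/|u-t|)\}\mathbf 1\{|u-t|<H\}$.

In all four cases, $\|m\|_2^2\le C/T$ and $\|m\|_1\le C/T$. By (A.3), we may take, with an absolute constant $C$,
$$
V_1=V_3=\frac{CB^2}{T^2},\qquad V_2=\frac{CB^2\log n}{T^2},\qquad V_4=\frac{B^2(\log M+C)}{\pi^2T(T-1)}. \tag{A.4}
$$

## B Proofs of Theorems

### B.1 Proof of Theorem 2.1: Distance to the Oracle

**First**, we decompose the error on the mesh. Put
$$
\gamma=\sum_ic_iY_i,\qquad R=\sum_ic_i(\check Y_i-Y_i),\qquad \ell_j(t)=\sum_ic_iEW_i(w_{j,t})=\iint w_{j,t}\,\beta[u,v].
$$
Then $\widehat\beta_n=\gamma-\gamma(0)$ and $ER(t)=\int k_t\beta-\beta(t)$. The links telescope, so
$$
\widetilde\gamma(t)-\gamma(t)=(R-ER)(t)+\sum_{j=1}^4\{L_j(t)-\ell_j(t)\}+b(t). \tag{B.1}
$$
At interior mesh points, $b(t)=\int\kappa_{t,h}\beta-\beta(t)$, and the symmetry of $\kappa$ gives $|b(t)|\le Kh^2/2$. At the endpoints, $b(t)$ is the average of $\beta$ over $J'$ minus $\beta(t)$, so $|b(t)|\le2B/n$. Both bounds are $O((nT)^{-1/2})$.

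**Second**, we bound $R-ER$. The functions $\check Y_i-Y_i$ are independent. Each vanishes at the dates of its unit and has derivative bounded by $2\|Y_i'\|$. The expected squared distance from a fixed point to the nearest date is at most $2/T^2$. Hence
$$
E\|R-ER\|_2^2\le\frac{8B^2}{NT^2},\qquad E\|(R-ER)'\|_2^2\le\frac{4B^2}N .
$$
The inequality $\|f\|^2\le\|f\|_2^2+2\|f\|_2\|f'\|_2$ now gives $E\|R-ER\|\le C(nT)^{-1/2}$.

**Third**, we bound the corrections. For all real $z$, $e^{\pm\psi(z)}\le1\pm z+z^2/2$. By independence,
$$
E\exp\{\pm s_j(L_j(t)-\ell_j(t))\}\le\exp\{s_j^2V_j/(2N)\}.
$$
Summing over both signs and the $M_j$ kernels, and applying Jensen's inequality, we obtain
$$
E\max_t|L_j(t)-\ell_j(t)|\le\frac{\log(2M_j)}{s_j}+\frac{s_jV_j}{2N}=\sqrt{\frac{2V_j\log(2M_j)}N}.
$$
We have $M_j\le M+1$, $M_2\le C\log n$ and $\log M=(1/4+o(1))\log n$. By (A.4), the bound is at most $(1+o(1))r_{n,T}$ for $j=4$. For $j\le3$ it is at most $C\sqrt{\log n\log\log n}/(T\sqrt n)=o(r_{n,T})$.

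**Finally**, subtract (B.1) at $t=0$, where the term $j=4$ is absent. Between mesh points, $\widehat\beta_n$ differs from its own linear interpolant by at most $Kh^2/8+\sqrt h\,\|(\widehat\beta_n-\beta)'\|_2$. By (1) and $h\le1/T$, this has expectation $O((nT)^{-1/2})$. Altogether,
$$
E\|\widetilde\beta_n^*-\widehat\beta_n\|\le(1+o(1))r_{n,T}+C(nT)^{-1/2}
$$
uniformly over $\mathcal P$. The last term is $o(r_{n,T})$ because $T=o(\log^2n)$. ∎

### B.2 Proof of Theorem 2.2: Matching Lower Bound

We use two published results. Anderson's (1955) inequality implies $P(\|X-g\|\le r)\le P(\|X\|\le r)$ for every continuous centered Gaussian process $X$ and every function $g$. The second is a consequence of the main theorem of Acosta (2014).

**Theorem I.** Let $X_d$ be continuous centered Gaussian processes on $[0,1]$. Suppose that, with $C$ independent of $d$,
$$
|\operatorname{Cov}(X_d(y),X_d(y'))+\log\max(1/d,|y-y'|)|\le C,
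$$
and that $E(X_d(y)-X_d(y'))^2\le Cd|y-y'|$ whenever $|y-y'|\le1/d$. Then $\max X_d/\log d\to\sqrt2$ in probability.

After rescaling, this applies on any fixed interval of length at most $1/2$ to
$$
X_d(y)=\sum_{j=1}^dj^{-1/2}(Z_j\cos2\pi jy+Z_j'\sin2\pi jy) \tag{B.2}
$$
with independent standard normal coefficients. Indeed, the covariance at lag $z$ is $\sum_{j\le d}\cos(2\pi jz)/j$. The terms with $j\le\min(d,1/|z|)$ sum to $\log\min(d,1/|z|)+O(1)$. The remaining terms sum to $O(1)$, by summation by parts. The increment variance is at most $Cd^2z^2$.

**First**, we construct the submodel. Fix $\epsilon\in(0,1/4)$; it suffices to prove the claim with $4\epsilon$ in place of $\epsilon$. Small constants $\eta$, and then $b,\nu\le1/8$, are chosen below. Put $B_0=(1-\epsilon)B$, $\delta=\nu/T$ and $y=(x-1/2)/\delta$. Call $|y|\le1/2$ the *window*.

Choose a smooth $\chi$, supported inside the window and equal to one on $[-1/8,1/8]$, with $|(y\chi(y))'|\le1$. Let $(e_l)_{l\ge0}$ be the orthonormal trigonometric basis of $L_2[-1,1]$. With independent standard normal $\zeta_l$, define
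$$
\|g\|_{(s)}^2=\sum_l(1+l)^{2s}\langle g,e_l\rangle^2,\qquad G=\sum_l(1+l)^{-7/4}\zeta_le_l .
$$
The increments of $G'$ at lag $z$ have variance at most $C|z|^{1/2}$. So $G$ is continuously differentiable and $E\|(\chi G)'\|^2<\infty$.

Take independent copies $G_i$ and independent standard normal $\xi_i$. Set $\beta(x)=\delta f(y)$, $\phi=-(n_1/n)\beta$, $\lambda_i=0$, and
$$
Y_i(x)=\delta\big\{\dot D_if(y)+\chi(y)\,(B_0\xi_iy+\eta G_i(y))\big\}.
$$
Choose $\eta$ so that $\eta\,(E\|(\chi G)'\|^2)^{1/2}\le\epsilon B/2$. The paths will be made $C^2$ in the last step.

Let $0\le\chi_b\le1$ be smooth, supported in $[-b,b]$ and equal to one on $[-b/2,b/2]$. With $d_0=\lceil\log n\rceil$ and $d=\lceil n^{(1-\epsilon)/4}\rceil$, let
$$
f=\chi_b\,p_\theta,\qquad p_\theta(y)=\sum_{j=d_0}^dj^{-1/2}(\theta_j\cos2\pi jy+\theta_j'\sin2\pi jy).
$$
The coefficient vector has the prior $\theta\sim\mathcal N(0,n^{-1}\log n\cdot I)$.

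**Second**, we record three bounds, each uniform in $\theta$:
$$
\|f\|_2^2\le\frac{|\theta|^2}{d_0},\qquad
\iint_{[-1/2,1/2]^2}f[u,v]^2\le(2\pi^2+o(1))|\theta|^2,\qquad
\|f\|_{(2)}^2\le Cd^3|\theta|^2. \tag{B.3}
$$
The first and third follow from Parseval's identity. For the second, write $f[u,v]=\chi_b(u)p_\theta[u,v]+p_\theta(v)\chi_b[u,v]$. The last term has $L_2$ norm at most $\|\chi_b'\|\,|\theta|/\sqrt{d_0}$. For the other term,
$$
\int_{\mathbb R}\int_{-1/2}^{1/2}\frac{(p_\theta(u+z)-p_\theta(u))^2}{z^2}\,du\,dz
=\sum_j\frac{\theta_j^2+\theta_j'^2}{j}\int_{\mathbb R}\frac{2\sin^2\pi jz}{z^2}\,dz=2\pi^2|\theta|^2 .
$$

**Third**, we bound the information in one unit. Suppose unit $i$ has dates $y_1,\dots,y_k$ in the window; its other observations are zero. Given the dates and $\theta$, its observations divided by $\delta$ are Gaussian, with mean $\dot D_i\mathbf f$ and some covariance $\Sigma_i$, where $\mathbf f=(f(y_a))_a$.

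Suppose $a_0y+g(y)$ agrees with $f$ at these dates. Since $\chi f=f$, the shift $\mathbf f$ is then produced by shifting $\xi_i$ by $a_0/B_0$ and $G_i$ by $g/\eta$. Therefore
$$
\theta^\top A_i\theta:=\mathbf f^\top\Sigma_i^+\mathbf f\le a_0^2/B_0^2+\|g\|_{(7/4)}^2/\eta^2 .
$$
The choice $a_0=0$, $g=f$ shows that $\mathbf f$ lies in the range of $\Sigma_i$ and that $\|A_i\|_{\rm op}\le Cd^3$. We now make better choices.

For $k=1$, take $g$ constant. This gives the bound $2f(y_1)^2/\eta^2$.

For $k=2$, take the line through the two values of $f$, with $g$ its intercept. The line is zero unless one date lies in $[-b,b]$. This gives the bound
$$
(B_0^{-2}+4b^2/\eta^2)\,f[y_1,y_2]^2+4\{f(y_1)^2+f(y_2)^2\}/\eta^2 .
$$

For $k\ge3$, let $\Delta$ be the smallest span of three dates, and put
$$
Q^2=\sum_{a<a'}f[y_a,y_{a'}]^2+4\sum_af(y_a)^2 .
$$
Identify the endpoints of $[-1,1]$ and add them as one more node, with value zero. All chord slopes between neighboring nodes are at most $Q$ in absolute value. Give each node the chord slope of its shorter adjacent gap. Take $a_0=0$, and let $g$ be the resulting piecewise cubic Hermite interpolant.

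Then $\|g\|_{(1)}\le CQ$. On a gap of length $\ell$, we have $\int(g'')^2\le CQ^2/\ell$. Moreover, $g$ is linear on a gap unless that gap is at least as long as a neighboring one, in which case $\ell\ge\Delta/2$. Hence $\|g\|_{(2)}^2\le CkQ^2/\Delta$. By Hölder's inequality,
$$
\|g\|_{(7/4)}^2\le\|g\|_{(1)}^{1/2}\|g\|_{(2)}^{3/2}\le CkQ^2\Delta^{-3/4}.
$$
Given $k$, the dates are independent and uniform in the window. Bound $\Delta^{-3/4}$ by a sum over triples. Each term of $Q^2$ involves at most two dates, so each triple has another date that can be integrated out, using $\int|y-y'|^{-3/4}dy\le8$. By (B.3), $E[\theta^\top A_i\theta\mid k]\le Ck^6|\theta|^2/\eta^2$ for large $n$, with $C$ absolute.

**Fourth**, we sum over units. Let $p_2=\binom T2\delta^2$, which lies in $[\nu^2/4,\nu^2/2]$. The probability of $k\ge2$ dates in the window is at most $2p_2\nu^{k-2}/k!$. The terms in $f(y_a)^2$ for $k\le2$ contribute $o(|\theta|^2)$ by (B.3). Thus
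$$
EA_i\preceq2\pi^2p_2\,\{B_0^{-2}+C(b^2+\nu)/\eta^2+o(1)\}\,I .
$$
Choose $b$ and $\nu$ so that the braces are eventually at most $(1+\epsilon)B_0^{-2}$. In Frobenius norm,
$$
E\Big\|\sum_i\dot D_i^2(A_i-EA_i)\Big\|_F^2\le n\,E[\|A_1\|_{\rm op}\operatorname{tr}A_1]\le Cnd^4=o(n^2).
$$
The posterior of $\theta$ is Gaussian. Since $\sum\dot D_i^2=N$, its precision satisfies, with probability tending to one,
$$
\frac n{\log n}I+\sum_i\dot D_i^2A_i\preceq\Lambda I,\qquad
\Lambda=\frac{(1+\epsilon)^2\pi^2NT(T-1)\delta^2}{B_0^2}\asymp n .
$$

**Fifth**, we bound the Bayes error. On this event, $\theta$ is distributed under the posterior as an independent sum $\theta^\circ+\Lambda^{-1/2}\mathbf Z$, with $\mathbf Z$ standard normal. Condition on the data and $\theta^\circ$, and apply Anderson's inequality on $|y|\le b/2$. For any estimator and any $r$,
$$
P\big(\|\widetilde\beta_n-\beta\|\le\delta\Lambda^{-1/2}r\ \big|\ \text{data}\big)\le P\Big(\max_{|y|\le b/2}|p_{\mathbf Z}(y)|\le r\Big).
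$$
The process $p_{\mathbf Z}$ is (B.2) without its first $d_0-1$ terms, whose sum has supremum $O_P(\sqrt{d_0})=o_P(\log d)$. By Theorem I, the right side tends to zero for $r=(1-\epsilon)\sqrt2\log d$. For this $r$,
$$
\delta\Lambda^{-1/2}r\ge\frac{(1-\epsilon)^3}{1+\epsilon}\,r_{n,T}\ge(1-4\epsilon)r_{n,T}.
$$

**Finally**, we place the submodel in $\mathcal P$. Replace $G$ by a partial sum of its series. The paths become smooth, and $E\|(\chi G)'\|^2$ does not increase, by Jensen's inequality. For fixed dates, the covariance matrices of the truncated model increase to $\Sigma_i$ and eventually have the same range. The Gaussian laws therefore converge in total variation. By dominated convergence, a long enough partial sum changes the joint law of $\theta$ and the data by at most $1/n$.

By Bernstein's inequality, the supremum of a trigonometric polynomial of degree $d$ is at most twice its maximum over $Cd$ equidistant points. A Gaussian union bound then gives, under the prior,
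$$
\|f'\|+\|f''\|=O_P\big(d^2n^{-1/2}\log n\big)=O_P(n^{-\epsilon/2}\log n).
$$
Since $T=n^{o(1)}$, with prior probability tending to one we have $\|\beta''\|=\|f''\|/\delta\le K$ and $\|f'\|\le\epsilon B/2$. These imply (3) and (2.a). Among such values of $\theta$ there is, for each $n$, one for which the error probability tends to one.

The oracle error is distributed as $\varepsilon_1/\sqrt N$, whose expected supremum is $O(\delta/\sqrt N)=O(r_{n,T}/\log n)$. The error law does not depend on $\theta$, and $Y_i(0)=0$, which proves the last assertion. ∎

### B.3 Proof of Theorem 3.1: Limiting Coverage

**First**, natural splines satisfy $\|(Sf-f)''\|_2\le\|f''\|_2$, by the minimum curvature identity (de Boor, 2001). The function $Sf-f$ vanishes at the knots, so its derivative has a zero in every cell. Hence
$$
|Sf(x)-f(x)|/x\le T^{-1/2}\|f''\|_2 . \tag{B.4}
$$

**Second**, let $Z_n=\sqrt N\sum c_i\varepsilon_i$. By (2), the central limit theorem gives $Z_n\Rightarrow Z$ in the Hilbert space $\mathbb H=\{f\in H^2[0,1]:f(0)=0\}$. The map $f\mapsto f(x)/x$ is bounded from $\mathbb H$ to $C[0,1]$. Therefore $Z_n/\sigma\Rightarrow\mathbb Z$ in $C[0,1]$.

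The law of large numbers in $C[0,1]$ gives $N\sum c_i^2\widehat\varepsilon_i(x)^2/x^2\to\sigma(x)^2/x^2$ uniformly. Combining this with (B.4) and Minkowski's inequality,
$$
\sup_x|SZ_n(x)-Z_n(x)|/x=o_P(1),\qquad \sup_x|\widehat\sigma_n(x)/\sigma(x)-1|=o_P(1).
$$

The parametric bootstrap draws $SZ_n^*$, where $Z_n^*$ is Gaussian in $\mathbb H$ with the empirical covariance operator. That operator converges in trace norm by the law of large numbers, so $Z_n^*\Rightarrow Z$ conditionally. By (B.4), the bootstrap statistic converges in law to $\sup\mathbb Z$. The support of this limit is an interval, so the bootstrap quantiles converge too.

**Third**, we find the bias. The values $m_j=(S\beta)''(j/T)$ satisfy $m_{j_0}=m_T=0$ and
$$
m_{j-1}+4m_j+m_{j+1}=6T^2\{\beta(\tfrac{j-1}T)-2\beta(\tfrac jT)+\beta(\tfrac{j+1}T)\}.
$$
Diagonal dominance gives $|m_j|\le3K$. Any coordinatewise limit point is a bounded solution of the recursion with right side $6\beta''(0)$ and $m_{j_0}=0$. The only such solution is $\beta''(0)(1-\mu^{j-j_0})$.

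Put $g_T(y)=T^2(S\beta-\beta)(y/T)$. Both $g_T$ and $\beta''(0)\Psi(\cdot-j_0)$ vanish at the knots and are bounded uniformly in $T$. Since $\Psi''$ is piecewise linear with $\Psi''(j)=-\mu^j$, the difference of their second derivatives tends to zero locally uniformly. It follows that
$$
\sup_{j_0<y\le T}|g_T(y)-\beta''(0)\Psi(y-j_0)|/y\to0 .
$$

**Fourth**, $\Psi(y-j_0)/y$ vanishes at infinity and $\sigma(x)/x$ is continuous. The preceding steps therefore give, uniformly in $x$,
$$
\frac{\sqrt N(S\widehat\beta_n-\beta)(x)}{\widehat\sigma_n(x)}
=\frac{Z_n(x)}{\sigma(x)}+\frac{\rho_n\beta''(0)}{\sigma_0}\,\frac{\Psi(Tx-j_0)}{Tx}+o_P(1+\rho_n).
$$
If $\rho_n\to\infty$ and $\beta''(0)\ne0$, the supremum of the absolute value diverges. If $\rho_n\to\rho<\infty$, split the window at $x=T^{-1/2}$. To the left, the first term is asymptotically constant. To the right, the second term is negligible. By the symmetry of $\mathbb Z$, the supremum converges in law to
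$$
\max\{\|\mathbb Z\|,\ \mathbb Z(0)+\theta\Psi_+,\ -\mathbb Z(0)+\theta\Psi_-\}.
$$
The distribution function of $\|\mathbb Z\|$ is positive and log-concave on $(0,\infty)$, hence continuous there. So the limit has no atom at $u$, and the coverage converges to $\Pi(\theta)$.

**Finally**, if $\theta(\Psi_++\Psi_-)\ge2u$, the interval allowed for $\mathbb Z(0)$ has probability zero. For any $\theta>0$, choose $a$ with $\max(0,u-\theta\Psi_+)<a<u$. The function $a\operatorname{Cov}(\mathbb Z(0),\mathbb Z(\cdot))$ lies in the Cameron–Martin space of $\mathbb Z$, and hence in its support. It also lies in the open set $\{z:\|z\|<u,\ z(0)>u-\theta\Psi_+\}$. This set thus has positive probability, so $\Pi(\theta)<\Pi(0)$. ∎

### B.4 Proof of Theorem 3.2: Necessity of $\sqrt n/T\to0$

Let $z_\alpha$ be the standard normal $(1-\alpha/2)$-quantile. Let $F(v)=P(|\xi|\le v)$ for standard normal $\xi$.

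**First**, we prove attainability in (b). Linear interpolation $\mathcal L$ on the grid satisfies
$$
|\mathcal Lf-f|(x)\le\tfrac12\|f''\|(x-x_j)(x_{j+1}-x)\le\|f''\|\,x/(2T).
$$
When the oracle band covers $\beta$, positivity of $\mathcal L$ gives
$$
|\mathcal L\widehat\beta_n-\beta|\le\frac{u_P\,\mathcal L\sigma}{\sqrt N}+\frac{Kx}{2T}\le(1+C\rho_n)\frac{u_P\sigma}{\sqrt N}.
$$
The last inequality uses $u_P\ge z_\alpha$ and $\sigma(x)\ge cx$.

**Second**, we construct a submodel. Let $\vartheta$ be smooth, with compact support in $(1/2,1)$, and taking both values $\pm\pi/2$. For $h\le1$ and $\omega\ge0$, put
$$
g_1(x)=\sin\vartheta(x/h),\quad g_2(x)=\cos\vartheta(x/h),\quad \sigma_\omega=\sigma/\sqrt{1+\omega^2},\quad \tau=c_1\sqrt N\,h .
$$
With independent standard normal $\xi_i,\zeta_i,\zeta_i'$, set
$$
\varepsilon_i=\sigma_\omega(\xi_i+\omega\zeta_ig_1+\omega\zeta_i'g_2),\qquad
\beta=N^{-1/2}\sigma_\omega(a+\theta g_1),
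$$
together with $\phi=-(n_1/n)\beta$ and $\lambda_i=0$. Let $a$ be uniform on $[-A,A]$ with $A=\log n$. Independently, let $\theta=\pm\tau$ with equal probabilities.

The error variance is exactly $\sigma^2$. Since $\sigma(x)\le Bx$, we have $\|(\sigma g_j)'\|\le C$ and $\|(\sigma g_1)''\|\le C/h$. Hence
$$
\|\beta''\|\le Cc_1+o(1),\qquad (E\|Y_i'\|^2)^{1/2}\le\|\sigma'\|+C(\omega+c_1)+o(1).
$$
For small constants $c_1$ and $\omega_0\le1$, these models lie in $\mathcal G_\sigma$ whenever $\omega\le\omega_0$ and $n$ is large.

The number $u_P\sqrt{1+\omega^2}$ is at most the $(1-\alpha/2)$-quantile of $\xi_1+\omega(\zeta_1^2+\zeta_1'^2)^{1/2}$. By the implicit function theorem, this quantile is continuously differentiable in $\omega\in[0,1]$. Thus
$$
u_P\sqrt{1+\omega^2}\le z_\alpha+C_0\omega. \tag{B.5}
$$

**Third**, we reveal the dates, all $\zeta_i'$, and all $X_i=\dot D_ia/\sqrt N+\xi_i$. For units with a date in $(h/2,h)$, we also reveal $\dot D_i\theta/\sqrt N+\omega\zeta_i$. These variables determine the data.

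They are equivalent to $X=\sum\dot D_iX_i/\sqrt N\sim\mathcal N(a,1)$ together with a remainder $\mathcal R$, where $(\mathcal R,\theta)$ is independent of $(X,a)$. Under (1.c) and for $\omega>0$, the Kullback–Leibler divergence between the laws of $\mathcal R$ for $\theta=\pm\tau$ is at most
$$
Th\sum_i\frac{\dot D_i^2(2\tau)^2}{2N\omega^2}=\frac{2\tau^3}{c_1\rho_n\omega^2}. \tag{B.6}
$$
Suppose the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Every function of $\mathcal R$ then misses $\theta$ by at least $\tau$ with probability at least $1/4$.

**Fourth**, choose $x_\pm$ with $g_1(x_\pm)=\pm1$. Define $\widetilde a$ and $\widetilde\theta$ by $\widetilde a\pm\widetilde\theta=\sqrt N\,\widetilde\beta_n(x_\pm)/\sigma_\omega(x_\pm)$. Coverage at both points implies
$$
|\widetilde a-a|+|\widetilde\theta-\theta|\le v:=q_nu_P\sqrt{1+\omega^2}.
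$$
An interval of half-length $v'$ has standard normal mass at most $F(v')$. Integrating first over $a$, the prior-averaged coverage is therefore at most
$$
P(|X|>A)+\frac1{2A}\int_{-A}^AE\,F\big(v-|\widetilde\theta(s,\mathcal R)-\theta|\big)\,ds
\le o(1)+\tfrac34F(v)+\tfrac14F(v-\tau).
$$
For attainable $q_n$, the right side is at least $1-\alpha-o(1)$. Since $\alpha<1/4$, this forces $v>\tau$ for large $n$. Concavity of $F$ on $[0,\infty)$ then gives $F(v-\tau/4)\ge1-\alpha-o(1)$. With (B.5),
$$
q_n\ge\frac{z_\alpha+\tau/4}{z_\alpha+C_0\omega}-o(1). \tag{B.7}
$$

**Finally**, for (a), take $\omega=\min(\omega_0,c_2\rho_n)$ and $\tau=(c_1\rho_n\omega^2/4)^{1/3}$. Then $h\to0$ and (B.6) equals $1/2$. For small $c_2$, we have $\tau\ge8C_0\omega$. So (B.7) gives $q_n\ge1+c\tau-o(1)$, and $\tau\asymp\min(\rho_n,\rho_n^{1/3})$.

For (b), take $h=2/T$ and $\omega=0$. No date lies in $(1/T,2/T)$, so the divergence is zero. Both points $x_\pm$ lie in this interval, and (B.7) applies with $\tau=2c_1\rho_n$. ∎

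## C Proofs of Corollaries

### C.1 Proof of Corollary 2.1: Exact Minimax Constant

The upper bound is Theorem 2.1. The lower bound follows from Theorem 2.2 and $\|\widetilde\beta_n-\widehat\beta_n\|\ge\|\widetilde\beta_n-\beta\|-\|\widehat\beta_n-\beta\|$. By (1), replacing $\widehat\beta_n$ by $\beta$ changes the risk by at most $B/\sqrt N$. This is $o(r_{n,T})$ when $T=o(\log n)$. ∎

### C.2 Proof of Corollary 2.2: Logarithmic Threshold

**First**, assume statement 1. Keep only the dates $U_{ia}$ with $a\le\min(T,\lceil\log^{3/2}n\rceil)$, and apply Theorem 2.1. This gives statement 2, which implies statement 3.

**Second**, suppose statement 1 fails. Along a subsequence, $T\le C\log n$, so $a_n=\sqrt n\,r_{n,T}\ge c$. The functional $z\mapsto\min\{1,(\|z\|-a_n/4)_+\}$ is bounded by one and 1-Lipschitz. Take the models of Theorem 2.2 with $\epsilon=1/2$. The expectation of the functional at $\sqrt n(\widetilde\beta_n-\beta)$ is at least $\min(1,c/4)-o(1)$. At $\sqrt n(\widehat\beta_n-\beta)$, it tends to zero by Markov's inequality. Hence statement 3 fails. ∎
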